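# How Much of the Outcome Can a One-Step Process Reward Preserve?

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-step process reward scores an agent's next action without planning the rest of the episode. Such rewards generally change the optimal policy, and we ask how much outcome they must lose. We study Bayesian tool selection with $K$ hypotheses, repeatable tools with arbitrary known noise and costs, and no hard budget. The risk of a policy is its expected tool cost plus the expected error of its answer.

We construct a verifier that examines the transcript and the proposed action but never the rest of the tool library. If answer error is a metric, or a fixed power of one, every policy that maximizes its immediate reward has risk $O(\log K)$ times the Bayes optimum. This covers estimation under squared error and targets entangled with nuisance variables. The factor does not depend on the noise, prior, costs or number of tools.

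Three lower bounds complete the picture. Every such one-step verifier loses $\Omega(\log K)$ on some identification task. Without the triangle inequality, every one loses $\Omega(K)$. One-step verifiers that compare the gain in a fixed function of the belief with the cost of a call lose an unbounded factor already at $K=2$.

## 1 Introduction

An agent that learns in context through tool calls chooses its own evidence. It can be trained from the final outcome, or from a verifier that scores each step. Wu, Wang and Yao (2026) compare these objectives on Bayesian Tool Selection (BTS). Their outcome-trained Transformers act like Bayes dynamic programming, while those trained on one-step progress scores act like greedy heuristics. Their Proposition 5.1 says that process supervision preserves outcome-optimal behavior exactly when every process-optimal action is outcome-optimal. Every one-step verifier they test violates this condition.

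A violation does not tell us how much is lost. The loss might be inherent in one-step credit, or it might come from a poor choice of score. This leads to our question:

> *How close to Bayes-optimal can an agent be if its reward judges only the next action, and for which outcomes?*

Our contributions are threefold:

- **A price for one-step credit (Section 3).** We measure a verifier by the worst ratio between the risk of its greedy policies and the Bayes risk. The verifier may not inspect uncalled tools, so it cannot plan on the agent's behalf.
- **A verifier with logarithmic price (Section 4).** With repeatable, conditionally independent tools and no hard budget, one explicit verifier has price $O(\log K)$ for every error function satisfying a triangle inequality up to a fixed constant.
- **Limits of one-step supervision (Section 5).** The logarithm is optimal, and the price is at least linear in $K$ if the triangle inequality is dropped. Fixed progress scores have infinite price. So do the verifiers of Wu et al. at every credit discount below one.

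## 2 Related Work

**Process supervision.** Potential-based shaping preserves optimal policies when rewards are accumulated (Ng et al., 1999). Shaping with the optimal value function also makes one-step maximization optimal, but computing that function means solving the task. Hassoon and Dredze (2026) show that myopic experiment selection can be arbitrarily poor when actions unlock other actions. Our tools are always available.

**Approximation guarantees for adaptive testing.** Without noise, $O(\log K)$-approximations are known for identifying a hypothesis (Gupta et al., 2017; Navidi et al., 2020) or its class (Cicalese et al., 2014). This order is optimal unless P = NP (Chakaravarthy et al., 2007).

The closest guarantees with noise depend on a noise parameter. Gan et al. (2021) obtain $O(s^{-1}\log(K/\delta)\log K)$ for identification with error $\delta$ and separation $s$. Chen et al. (2017) treat the class determination problem of Golovin et al. (2010), with a polylogarithmic factor divided by the squared noise margin. The adaptive bounds of Jia et al. (2024) depend on how many test outcomes are noisy. These works constrain the error instead of adding it to the cost, and the last two allow persistent noise, so our theorem does not formally contain them.

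For squared error, Mussmann (2026) analyzes myopic design in Bayesian linear regression. Javdani et al. (2014) study overlapping sets of acceptable answers. Our theorem handles graded answer errors and arbitrary likelihoods together, using a score that is blind to the library.

**Ideas used in the proofs.** Alternating search and confirmation goes back to Chernoff (1959); see also Naghshvar and Javidi (2013). Tempered likelihoods appear in Kartik et al. (2022) and in the verifier of Wu et al. Comparing an adaptive policy with a fixed reference model in Hellinger distance follows Foster et al. (2021). Our spending limits adapt the prize-collecting method of Goemans and Williamson (1995). The $\Omega(\log K)$ bound adapts the set-cover adversary for priority algorithms (Angelopoulos and Borodin, 2004).

## 3 The Price of One-Step Credit

### 3.1 Tasks and Outcome Risk

A task has $K\ge2$ hypotheses with a positive prior $p$, a finite answer set $\mathcal G$, an error function $d(g,i)\ge0$, and a finite library of tools. The hidden hypothesis is $Z\sim p$. Calling tool $e$ costs $c_e>0$ and returns a draw from $L_e(\cdot\mid Z)$ on a finite set. Outcomes are independent given $Z$. Tools may be repeated, and there is no hard budget or horizon.

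A policy knows the task and ends the episode with an answer $\hat g$. Writing $C$ for its total cost, define

$$
\operatorname{Risk}(\pi)=\mathbb E\,[\,C+d(\hat g,Z)\,],\qquad R^*=\inf_\pi\operatorname{Risk}(\pi).
$$

**Definition 3.1 ($\kappa$-metric error).** Let $\kappa\ge1$. The error is *$\kappa$-metric* if $d(g,i)=d(g,y(i))$ for a map $y:[K]\to\mathcal G$ and a symmetric nonnegative function $d$ on $\mathcal G\times\mathcal G$ satisfying

$$
d(g,g)=0,\qquad d(g,g'')\le\kappa\,[\,d(g,g')+d(g',g'')\,].
$$

We abbreviate $d(y(i),y(j))$ to $d(i,j)$.

The map $y$ need not be injective, and $d$ may have any scale. Table 1 gives examples.

*Table 1: Outcomes covered by Definition 3.1.*

| Setting | Hypothesis | Error | $\kappa$ |
|---|---|---|---|
| BTS | target | $\mathbf 1\{g\ne Z\}$ | 1 |
| Uncertain tool behavior | target and one of finitely many likelihood models | $\mathbf 1\{g\ne y(Z)\}$ | 1 |
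| Partial credit | latent solution | edit distance or any other metric | 1 |
| Goal-oriented estimation | parameter | $\lVert g-y(Z)\rVert^q$, $q\ge1$ | $2^{q-1}$ |

### 3.2 Local Verifiers

**Definition 3.2 (Local verifier and price).** A *local verifier* knows the prior, the answers and the error function. It assigns a reward to a proposed action using the transcript and that action. It sees each called or proposed tool through its cost and likelihood table, and it sees nothing else of the library.

A policy is *greedy* if it always chooses an action with maximal expected immediate reward. The *price* of a verifier on a class of tasks is the least $\beta$ such that $\operatorname{Risk}(\pi)\le\beta R^*$ for all tasks in the class and all greedy $\pi$.

Greedy policies are the process-optimal policies of Wu et al. at credit discount $\gamma=0$, and their verifiers are local. Our lower bounds also allow the reward to depend on the realized outcome and on $Z$. Our construction uses neither.

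## 4 A One-Step Verifier for Metric Outcomes

The verifier first rewards information gain. Once a candidate answer emerges, each hypothesis that would make this answer costly pays for evidence against itself.

At posterior $b$, let $Q_e=\sum_i b(i)L_e(\cdot\mid i)$ be the predictive law of tool $e$. Define

$$
I_e=\sum_i b(i)\operatorname{KL}\big(L_e(\cdot\mid i)\,\|\,Q_e\big),\qquad \bar I_e=\min\{1,I_e\},
$$

$$
f_{e,i}(\tau)=1-\sum_x Q_e(x)^{1-\tau}L_e(x\mid i)^\tau\in[0,1].
$$

Logarithms are natural. The verifier keeps an *account* $\varphi_i$ for each hypothesis, initially zero and never reset. It has two modes and starts in search.

**Search.** Let $\rho(b)$ be the least $r$ such that some ball $\{i:d(z,i)\le r\}$, with $z\in[K]$, has posterior mass at least $3/4$. A tool with $\rho(b)I_e\ge c_e$ receives reward $1+I_e/c_e$. Every other action is scored as the first action of a new *attempt*, and taking such an action opens that attempt.

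**Opening an attempt.** Fix the first center $z$ attaining $\rho(b)$, and call its ball $N$ the *core*. Put $D_i=d(z,i)$. The *stake* of hypothesis $i$ is $b(i)D_i$, evaluated at the current posterior. The attempt starts at level $\theta=0$ with active rivals

$$
A=\{i: b(i)D_i>0,\ \varphi_i<D_i\}.
$$

**Levels.** Positive levels are the numbers $2^k$, $k\in\mathbb Z$. *Moving* to a higher level $\theta$ removes from $A$ every rival with stake at most $\theta$. For those remaining, it sets

$$
\tau_i=\frac1{\max\{2,\ \log(b(i)D_i/\theta)\}}.
$$

These exponents stay fixed until the next move. A tool is *funded* at a positive level $\theta$, at least the current level, if after moving there when necessary,

$$
c_e\le\theta\sum_{i\in A}\big(f_{e,i}(\tau_i)+\bar I_e\big). \tag{1}
$$

The right side is at most $2K\theta$, so a tool that is funded at all has a least funded level $\theta_e$.

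**Rewards in an attempt.** A funded tool receives $1/(1+\theta_e)$. The answer $y(z)$ receives $0$. All other actions receive $-1$.

**Updates in an attempt.** When a funded tool is called, the verifier does the following.

1. It moves to level $\theta=\theta_e$, if not already there.
2. It *charges* each $i\in A$ the amount $u_i=\theta(f_{e,i}(\tau_i)+\bar I_e)$ and adds $u_i/b(i)$ to $\varphi_i$.
3. It updates $b$ and removes from $A$ every $i$ with $b(i)D_i\le\theta$ or $\varphi_i\ge D_i$.
4. If $b(N)<1/2$, it aborts the attempt and returns to search.

After an unfunded call, only steps 3 and 4 are performed. The verifier is local and does not need to know $\kappa$.

**Theorem 4.1 (One-step supervision of metric outcomes).** *For each $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. In every task of Section 3.1 with $\kappa$-metric error, every greedy policy for this verifier satisfies*

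$$
\operatorname{Risk}(\pi)\le C_\kappa\log K\cdot R^*.
$$

Appendix A gives the proof. Its main step shows that when no tool is funded, either few rivals remain or the optimal policy must itself pay heavily to dismiss them. The exponents $\tau_i$ prevent a dependence on the required confidence. The accounts prevent repeated spending on rivals that cannot be dismissed cheaply.

The theorem transfers to the discounted return of BTS. Rescale costs so that the discount is $\exp(-C)$, and put $V(\pi)=\mathbb E[\exp(-C)(1-d(\hat g,Z))]$ and $V^*=\sup_\pi V(\pi)$.

**Corollary 4.2 (Discounted return).** *Under the assumptions of Theorem 4.1, if $d\le1$, every greedy policy satisfies*

$$
1-V(\pi)\le4C_\kappa\log K\cdot(1-V^*).
$$

## 5 What One-Step Supervision Cannot Do

Appendix B proves the results of this section.

### 5.1 Can another verifier do better?

**Theorem 5.1 (The logarithm is necessary).** *Let $k\ge2$. Every local verifier has price at least $(k-1)/4$ on noiseless identification tasks with $2^k+1$ hypotheses and equal tool costs.*

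For fixed $\kappa$, the best price on $\kappa$-metric tasks with at most $K$ hypotheses is therefore $\Theta(\log K)$.

### 5.2 Is the triangle inequality needed?

**Theorem 5.2 (Several acceptable answers).** *Let $n\ge2$. There is a $\{0,1\}$-valued error function on $K=2n+1$ hypotheses for which every local verifier has price at least $(n-1)/4$, even with noiseless tools of equal cost.*

In these tasks several answers are correct. A step toward justifying one of them is useful only if the library can finish the justification, which a local verifier cannot check.

### 5.3 Would a fixed progress score suffice?

Wu et al. use a tempered posterior $q$, in which each likelihood is raised to the power $\tau_v$, and the score

$$
U_\alpha(q)=\alpha\max_iq(i)+(1-\alpha)\big(1-\mathsf H(q)/\log K\big).
$$

In our cost units, a call receives $\exp(-c_e)U_\alpha(q')-U_\alpha(q)$. Answer $g$ receives $\alpha(q(g)-\max_iq(i))$.

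**Proposition 5.3 (Fixed scores have infinite price).** *Consider identification with $K=2$ and arbitrary positive costs.*

*(a) Fix $\alpha\in[0,1]$, $\tau_v>0$ and $\gamma\in[0,1)$. The risk of policies maximizing the $\gamma$-discounted sum of these rewards is not bounded by any constant times $R^*$.*

*(b) Fix any real-valued function $U$ of the posterior. Suppose a verifier gives its best answer reward zero, and gives each call an expected reward with the sign of $\mathbb EU(b')-U(b)-c_e$. Then its price is infinite.*

Part (b) includes information gain minus cost, with or without division by the cost.

## 6 Conclusion and Limitations

For metric outcomes in our model, one-step process supervision need lose only a logarithmic factor, and that factor is unavoidable. Both the outcome and the form of the reward matter. General error functions can force a linear loss, and fixed progress scores an unbounded one.

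The guarantee concerns exact maximizers of the reward. It does not establish that Transformer training finds them, and we report no experiments. The verifier needs a correct finite Bayesian model. Hard budgets, persistent noise and tools that change the environment are not covered. The constant $C_\kappa$ is large, so the theorem gives no numerical prediction for the four-hypothesis experiments of Wu et al. Corollary 4.2 is informative only when the optimal return is close to one.

## Appendix A: Proof of the Upper Bound

The notation $\lesssim$ hides constants depending only on $\kappa$. Put $\ell=2\exp(8)+\log K$, so that $\ell\lesssim\log K$. We repeatedly use the maximal inequality $\mathbb P(\sup_tX_t\ge x)\le X_0/x$ for nonnegative supermartingales.

### A.1 Evidence required to separate two models

Fix a belief $b$. In the *reference model*, each call to $e$ returns an independent draw from $Q_e$, which is never updated. Write $\mathbb P_{\rm ref}$ for this model and $\mathbb P_i$ for the model $Z=i$.

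**Lemma A.1 (Tempered evidence).** *Consider a policy with a bounded number of calls $e_0,e_1,\ldots$ and an event $F$ determined by its run. Suppose $\mathbb P_{\rm ref}(F)\ge1/4$ and $\mathbb P_i(F)\le\exp(-\lambda)$, where $\lambda\ge8$. Then for $0<\tau\le1/2$,*

$$
\mathbb E_{\rm ref}\sum_t f_{e_t,i}(\tau)\ge\frac{\min\{1,\tau\lambda\}}{250}.
$$

**Proof.** Draw the policy's random seed at time zero. Let $\Lambda_t$ be the likelihood ratio of model $i$ to the reference after $t$ calls. Let $T$ be the first time $\Lambda_t\ge8$, or the end of the run if there is no such time.

Let $F'$ be the part of $F$ on which $\Lambda$ never reaches $8$. It is determined at time $T$, and $q=\mathbb P_{\rm ref}(F')\ge1/8$. Hölder's inequality on $F'$ and its complement gives

$$
1-\mathbb E_{\rm ref}\Lambda_T^\tau\ \ge\ \psi(\tau):=1-q^{1-\tau}\exp(-\tau\lambda)-(1-q)^{1-\tau}.
$$

The function $\psi$ is concave on $[0,1/2]$, with $\psi(0)=0$. On $[4/\lambda,1/2]$ it is at least $1-\exp(-4)-\sqrt{7/8}>0.046$. Hence $\psi(\tau)\ge0.0115\min\{1,\tau\lambda\}$. Telescoping gives

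$$
1-\mathbb E_{\rm ref}\Lambda_T^\tau=\mathbb E_{\rm ref}\sum_{t<T}\Lambda_t^\tau f_{e_t,i}(\tau)\le\sqrt8\;\mathbb E_{\rm ref}\sum_t f_{e_t,i}(\tau).
$$

Finally, $0.0115/\sqrt8>1/250$. ∎

### A.2 The benchmark and its scale

Fix $R>R^*$ and a policy $\pi^\circ$ with risk at most $R$. Let $C^\circ$ and $g^\circ$ be its cost and answer. To *truncate $\pi^\circ$ at $s$* is to halt it before any call that would take its cost above $s$. The truncated policy makes boundedly many calls.

Put $r_i=\mathbb E_i[C^\circ+d(g^\circ,i)]$, and let $s_i$ be the least power of two that is at least $\exp(8)(r_i+R)$. Then $\sum_ip_is_i\lesssim R$, and $\mathcal S=\{s_1,\ldots,s_K\}$ has at most $K$ elements.

Fix a greedy policy. Unsubscripted probabilities refer to its run with $Z\sim p$. Let $b_t$ be its posterior and $I_t$ the information gain of its call at time $t$, with $I_t=0$ after the last call. The mass that $b_t$ gives any fixed set is a martingale. Since $I_t$ is the expected decrease in posterior entropy, every stopping time $T$ satisfies

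$$
\mathbb E\Big[\sum_{t\ge T}I_t\ \Big|\ \text{history at }T\Big]\le\log K. \tag{2}
$$

Define the nondecreasing *scale*

$$
\sigma_t=\max_{u\le t}\ \min\big\{s\in\mathcal S: b_u\{i:s_i\le s\}\ge7/8\big\}.
$$

The maximal inequality gives $\mathbb P(\sigma_\infty>s)\le8\,p\{i:s_i>s\}$. Integrate over $s$, and also apply (2) at the first time $\sigma_t>s$. This yields

$$
\mathbb E\sigma_\infty\lesssim R,\qquad \mathbb E\sum_t\sigma_tI_t\le\log K\cdot\mathbb E\sigma_\infty\lesssim\ell R. \tag{3}
$$

**Lemma A.2 (Low information implies concentration).** *At time $t$, write $b=b_t$ and $\sigma=\sigma_t$. Suppose $\bar I_e\le c_e/(2000\sigma)$ for every tool. Run $\pi^\circ$ from its beginning in the reference model of $b$, and put*

$$
\Gamma=\big\{i:\ \mathbb P_{\rm ref}\big(C^\circ\le\sigma,\ d(g^\circ,i)\le\sigma\big)>3/4\big\}.
$$

*Then $b(\Gamma)\ge3/4$ and $\rho(b)\le2\kappa\sigma$.*

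**Proof.** Truncate $\pi^\circ$ at $\sigma$. Suppose $s_i\le\sigma$ and $i\notin\Gamma$. The complement of the event defining $\Gamma$ has reference probability at least $1/4$. By Markov's inequality, its $\mathbb P_i$-probability is at most $r_i/\sigma\le\exp(-8)$. Lemma A.1 gives $\mathbb E_{\rm ref}\sum_u f_{e_u,i}(1/2)\ge1/250$.

Squared Hellinger distance is at most KL divergence, so $\sum_ib(i)f_{e,i}(1/2)\le\bar I_e$. Averaging over $i$ gives

$$
\tfrac1{250}\,b\{i\notin\Gamma:s_i\le\sigma\}\le\mathbb E_{\rm ref}\sum_u\bar I_{e_u}\le\tfrac1{2000}.
$$

Thus $b(\Gamma)\ge7/8-1/8$. For $i,j\in\Gamma$, the two defining events intersect, so $d(i,j)\le2\kappa\sigma$. ∎

### A.3 Search and the number of attempts

A greedy search call maximizes $I_e/c_e$. Either this ratio exceeds $1/(2000\sigma_t)$, or Lemma A.2 gives $c_e\le\rho(b_t)I_e\le2\kappa\sigma_tI_e$. In both cases $c_e\le2000\kappa\sigma_tI_t$. By (3),

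$$
\mathbb E[\text{cost of search}]\lesssim\ell R. \tag{4}
$$

When a greedy policy opens an attempt, every tool has $\rho(b_t)I_e<c_e$. If $\rho(b_t)>2000\sigma_t$, Lemma A.2 applies and gives $\rho(b_t)\le2\kappa\sigma_t$. Since the scale never decreases, throughout the attempt

$$
d(z,j)\le2000\kappa\sigma_t\qquad\text{for all }j\in N. \tag{5}
$$

The mass outside the core starts at no more than $1/4$. Each attempt is therefore aborted with conditional probability at most $1/2$. For any stopping time $T$, at most one attempt opened before $T$ is still running at $T$, and the conditional expected number opened from $T$ onward is at most two. Hence

$$
\mathbb E\big[\#\{\text{attempts with a decision at some time}\ge T\}\big]\le3\,\mathbb P(T<\infty). \tag{6}
$$

### A.4 Closing a level

Moving directly to a level has the same effect as moving through all intermediate levels in turn. We use the latter description, and regard an answer as moving through all remaining levels.

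Say that level $\theta$ is *closed* when the attempt moves from $\theta$ to $2\theta$. For a greedy policy, at that moment:

- no tool in the library is funded at $\theta$;
- every active rival has stake greater than $\theta$;
- $b_t(N)\ge1/2$.

These moments are stopping times, since the least funded level is determined by the history and the library.

For $s\in\mathcal S$, define the deterministic quantities

$$
m_i=2\kappa s_i,\qquad m_i(s)=\frac{m_i}K+2\kappa\,\mathbb E_i\big[d(g^\circ,i)\,\mathbf 1\{s/\ell<C^\circ\le s\}\big].
$$

A given cost belongs to at most $1+\log_2\ell$ of these intervals. Consequently,

$$
m_i(s)\le2m_i,\qquad\sum_{s\in\mathcal S}m_i(s)\le\ell m_i,\qquad\sum_ip_im_i\lesssim R. \tag{7}
$$

Call $i$ *regular* in an attempt if $D_i\ge\ell m_i$. For such $i$, put

$$
\mu_i(s)=\log\frac{D_i}{m_i(s)}\ge\log\frac\ell2\ge8.
$$

**Lemma A.3 (Closing inequality).** *Suppose level $\theta$ is closed at scale $\sigma$, with active set $B$. With $M=5000\kappa^3$,*

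$$
\theta\sum_{i\in B\text{ regular}}\min\{1,\tau_i\mu_i(\sigma)\}\le M\sigma.
$$

**Proof.** The claim is immediate if $\theta|B|\le2000\sigma$. Otherwise, the failure of (1) for every tool implies the hypothesis of Lemma A.2. The set $\Gamma$ then meets the core. By (5) and the triangle inequality, the event

$$
F=\{C^\circ\le\sigma,\ d(g^\circ,z)\le2001\kappa^2\sigma\}
$$

has reference probability greater than $3/4$.

Call a rival *near* if $D_i\le4002\kappa^3\sigma$. Each active rival has $\theta<b(i)D_i$, so near rivals contribute at most $4002\kappa^3\sigma$ in total. For every other rival, the triangle inequality gives $d(g^\circ,i)\ge D_i/(2\kappa)$ on $F$.

At least one of $F_1=F\cap\{C^\circ\le\sigma/\ell\}$ and $F_2=F\cap\{C^\circ>\sigma/\ell\}$ has reference probability at least $1/4$. In both cases we use $\theta\sum_{i\in B}f_{e,i}(\tau_i)<c_e$, which holds for every tool.

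*Case $F_2$.* For each regular rival that is not near, Markov's inequality gives $\mathbb P_i(F_2)\le m_i(\sigma)/D_i=\exp(-\mu_i(\sigma))$. Apply Lemma A.1 to $\pi^\circ$ truncated at $\sigma$, and sum over these rivals. This gives

$$
\frac\theta{250}\sum_i\min\{1,\tau_i\mu_i(\sigma)\}\le\sigma.
$$

*Case $F_1$.* For the same rivals, $\mathbb P_i(F_1)\le\exp(-\lambda_i)$, where $\lambda_i=\log(D_i/m_i)\ge8$. Truncating at $\sigma/\ell$ gives

$$
\frac\theta{250}\sum_i\min\{1,\tau_i\lambda_i\}\le\frac\sigma\ell.
$$

Since $\mu_i(\sigma)\le\lambda_i+\log K\le\ell\lambda_i$, the bound of the first case follows again.

Adding the near rivals gives at most $(4002\kappa^3+250)\sigma\le M\sigma$. ∎

### A.5 Summing over levels and attempts

Let $W_{k,\theta}$ be $\theta$ times the number of regular rivals active when attempt $k$ closes level $\theta$. It is zero if that closing never occurs.

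Split $W_{k,\theta}=W'_{k,\theta}+W''_{k,\theta}$ as follows. If $\sigma$ is the scale at the closing, rival $i$ is counted in $W''$ when

$$
\theta\ge\sigma/K\qquad\text{and}\qquad\tau_i\mu_i(\sigma)<1/3.
$$

All other regular rivals are counted in $W'$.

**Lemma A.4 (Total weight).** *At each closing, $W'_{k,\theta}\le3M\sigma$. Moreover,*

$$
\mathbb E\sum_{k,\theta}W'_{k,\theta}\lesssim\ell R,\qquad\mathbb E\sum_{k,\theta}W''_{k,\theta}\lesssim R.
$$

**Proof.** *The weights $W'$.* If $\theta<\sigma/K$, then $W'\le K\theta<\sigma$. Otherwise Lemma A.3 gives $W'\le3M\sigma$. Thus $W'\le\min\{K\theta,3M\sigma\}$. As $W'$ is an integer multiple of $\theta$, it vanishes when $\theta>3M\sigma$.

Let $\sigma^{(k)}$ be the largest scale at a closing of attempt $k$, or zero if there is no such attempt. Summing over powers of two gives $\sum_\theta W'_{k,\theta}\lesssim\ell\sigma^{(k)}$. Apply (6) at the first time the scale exceeds $s$, and integrate over $s$. This gives $\mathbb E\sum_k\sigma^{(k)}\le3\mathbb E\sigma_\infty\lesssim R$.

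*The weights $W''$.* Fix $i$, a scale $s\in\mathcal S$ and a level $\theta\ge s/K$. Put $n=\max\{3,\theta/(Ms)\}$. Suppose $i$ is counted in $W''$ when level $\theta$ closes at scale $s$.

The definition of $W''$ and Lemma A.3 give $1/\tau_i\ge n\mu_i(s)>2$. Hence $1/\tau_i=\log(b(i)D_i/\theta)$, where $b$ is the posterior when the level was entered. Since $D_i=m_i(s)\exp(\mu_i(s))$, that posterior satisfied

$$
b(i)\ge\frac\theta{m_i(s)}\exp\big((n-1)\mu_i(s)\big)\ge\frac\theta{m_i(s)}\Big(\frac\ell2\Big)^{n-1}.
$$

The last threshold is deterministic and does not depend on the attempt. Let $T$ be the first time $b_t(i)$ reaches it. Each attempt closes $\theta$ at most once. By (6) and the maximal inequality, the triple $(i,s,\theta)$ contributes expected weight at most

$$
3\theta\,\mathbb P(T<\infty)\le3p_im_i(s)(2/\ell)^{n-1}.
$$

There are $\lesssim\ell$ levels in $[s/K,3Ms]$, and each has $n=3$. Above that range $n$ doubles at each level, so the remaining factors $(2/\ell)^{n-1}$ sum to $\lesssim\ell^{-2}$. The sum over $\theta$ is therefore $\lesssim p_im_i(s)/\ell$. Summing over $s$ and $i$ with (7) gives $\lesssim R$. ∎

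### A.6 Cost of the attempts

Let $U$ be the sum of all charges. By (1), $U$ is at least the cost of the calls made in attempts.

A charge $u_i$ at time $t$ raises $\varphi_i$ by $\Delta\varphi_i=u_i/b_t(i)$. For any nonnegative $X$ determined before the outcome of that call,

$$
\mathbb E[u_iX]=\mathbb E\big[\mathbf 1\{Z=i\}\,\Delta\varphi_i\,X\big]. \tag{8}
$$

In particular, $\mathbb EU=\mathbb E\varphi_Z$, with the accounts evaluated at the end of the run.

**Charges to irregular rivals.** When an irregular rival is charged, $\varphi_i<D_i<\ell m_i$ and $\Delta\varphi_i\le2\theta/b_t(i)<2D_i$. Accounts never decrease, so these increments total at most $3\ell m_i$ over all attempts. By (7) and (8), the expected total of such charges is $\lesssim\ell R$.

**Evidence charges to regular rivals.** Every rival charged at level $2\theta$ was active when level $\theta$ closed. From that moment, hold $D_i$ and its exponent $\tau_i$ for level $2\theta$ fixed, and put

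$$
X_t=\big(b_t(i)D_i/(2\theta)\big)^{\tau_i}.
$$

This process starts at no more than $\exp(1)$ and exceeds $1$ while $i$ is active at that level. A call to $e$ multiplies it in conditional expectation by $1-f_{e,i}(\tau_i)$. The conditional expected sum of $f_{e,i}(\tau_i)$ over the calls charged to $i$ at that level is therefore at most $\exp(1)$.

These charges have expected total at most $2\exp(1)\,\mathbb E\sum_{k,\theta}W_{k,\theta}\lesssim\ell R$.

**Information charges to regular rivals.** A call at level $2\theta$ in attempt $k$ adds at most $2(W'_{k,\theta}+W''_{k,\theta})I_t$. Use $W'_{k,\theta}\le3M\sigma_t$ for the first part. For the second, apply (2) at the closing of $\theta$. By (3) and Lemma A.4, the expected total is at most

$$
6M\,\mathbb E\sum_t\sigma_tI_t+2\log K\cdot\mathbb E\sum_{k,\theta}W''_{k,\theta}\lesssim\ell R.
$$

Adding the three parts,

$$
\mathbb EU\lesssim\ell R. \tag{9}
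$$

By (4) and (9), the expected cost is finite. Costs are bounded away from zero within a task, so the policy answers almost surely.

### A.7 Error of the answer

The answer is $y(z)$ for the last attempt, and its error is $D_Z$. By then every rival has been removed. Apart from an event of probability zero, either $D_Z=0$ or one of the following holds.

1. **$Z$ is irregular in that attempt.** Then $D_Z<\ell m_Z$. This contributes $\lesssim\ell R$ by (7).
2. **$Z$ was excluded or removed because $\varphi_Z\ge D_Z$.** This contributes at most $\mathbb E\varphi_Z=\mathbb EU\lesssim\ell R$.
3. **$Z$ is regular and was removed because its stake was at most the level.** Consider any such removal of a rival $i$, at level $2\theta$ of attempt $k$. At that moment the conditional expectation of $D_i\mathbf 1\{Z=i\}$ is its stake, which is at most $2\theta$. This rival was counted in $W_{k,\theta}$. Summing over all rivals and attempts bounds the contribution by $2\,\mathbb E\sum_{k,\theta}W_{k,\theta}\lesssim\ell R$.

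Together with (4) and (9), this gives $\operatorname{Risk}(\pi)\lesssim\ell R$. Letting $R\downarrow R^*$ proves Theorem 4.1. ∎

### A.8 Proof of Corollary 4.2

The inequality $1-\exp(-C)(1-d)\le C+d$ gives $1-V(\pi)\le\operatorname{Risk}(\pi)$.

Conversely, truncate any policy at cost $1$, and answer arbitrarily if it is halted. In terms of the original cost and error, the new loss is at most $2\min\{1,C+d\}$. Also,

$$
1-\exp(-C)(1-d)\ge1-\exp(-C-d)\ge\tfrac12\min\{1,C+d\}.
$$

Hence $R^*\le4(1-V^*)$, and Theorem 4.1 gives the claim. ∎

## Appendix B: Proofs of the Lower Bounds

The expected reward of an action under a local verifier does not depend on which other tools are available. An action that is best among a set of candidates therefore remains best in any smaller library containing it.

### B.1 Proof of Theorem 5.1

Let $n=2^k$. Give hypothesis $0$ prior mass $1/2$, and each of $1,\ldots,n$ mass $1/(2n)$. A set $T\subseteq[n]$ defines a tool that reveals $Z$ if $Z\in T$ and returns a blank otherwise. Every tool costs $c=1/(nk)$.

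We build the library along the history in which every outcome is blank. Put $U_0=[n]$. After $m\le k-1$ distinct tools have been chosen, we maintain sets $U_0\supset\cdots\supset U_m$ with $|U_j|=n/2^j$, where $U_m$ contains the nonzero hypotheses still possible. Define

$$
\mathcal F_m=\{T\subseteq[n]:|T\cap U_j|=|U_j|/2\text{ for all }j\le m\}.
$$

These families decrease with $m$ and are closed under complementation. They are nonempty, since one can take half of $U_m$ and half of each $U_j\setminus U_{j+1}$.

At each step, choose an action with maximal expected reward among the answers, the tools already chosen, and $\mathcal F_m$. For a new tool $T$, set $U_{m+1}=U_m\setminus T$. Stop after an answer or after $k-1$ calls.

Let the library consist of the chosen tools and one complementary pair from the final family. Every tool in this library was a candidate at every step. The chosen actions are therefore those of a greedy policy. The complementary pair identifies $Z$, so $R^*\le2c$.

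If the policy answered, hypothesis $0$ and at least two others were still possible, so its error probability is at least $1/(2n)=kc/2$. Otherwise it pays at least $(k-1)c$ when $Z=0$. In both cases its risk is at least $(k-1)c/2$. ∎

### B.2 Proof of Theorem 5.2

The hypotheses are $0$ and the pairs $(a,1),(a,2)$ for $a\in[n]$. Hypothesis $0$ has mass $1/2$, and every other hypothesis has mass $1/(4n)$. The answers are $a\in[n]$, and answer $a$ is wrong exactly when $Z\in\{(a,1),(a,2)\}$. Each nonzero hypothesis has a candidate tool that tests whether it equals $Z$, at cost $c=1/(2n^2)$.

Follow the history in which every test is negative. At each step, choose an action with maximal expected reward among the answers and the remaining candidates. Whenever a tool is chosen, delete the other tool of its pair. Stop after an answer or after $n-1$ calls, and let the remaining candidates be the library. The chosen actions are again those of a greedy policy.

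Some pair $a$ is untouched. Call both of its tools, answer $a$ if both are negative, and give any other answer otherwise. This is always correct, so $R^*\le2c$.

If the greedy policy answered $a'$, one hypothesis of pair $a'$ was untested. Its error probability is then at least $1/(4n)=nc/2$. Otherwise it pays at least $(n-1)c$ when $Z=0$. In both cases its risk is at least $(n-1)c/2$. ∎

### B.3 Proof of Proposition 5.3

**Part (a).** Use the uniform prior and two tools. The first costs $\eta^2$, reveals $Z$ with probability $\eta$, and otherwise returns a blank. The second costs $1/10$ and always reveals $Z$. Repeating the first tool shows that $R^*\le\eta$.

The tempered posterior equals the true posterior for every $\tau_v$. Once $Z$ is known, the optimal process value is zero. Let $v$ be the optimal process value at the uniform belief.

There, the second tool has value $\exp(-1/10)-\alpha/2>0.4$, an answer has value zero, and the first tool has value at most $\eta+\gamma v$. If $\eta<0.4(1-\gamma)$, then $\eta+\gamma v<v$, so the second tool is the only optimal action. The risk is at least $1/10$. Let $\eta\to0$.

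**Part (b).** Suppose the price is at most $\beta$, where $\beta\ge1$. Identify a belief with the probability $x$ of hypothesis $2$, and put

$$
G(x)=(1-x)U(0)+xU(1)-U(x).
$$

We use two tasks with prior $x$, each with a single tool, and take $x$ small.

In the first task, the tool reveals $Z$ at cost $2\beta x$. Since $R^*\le x$, no greedy policy may call it. Thus

$$
G(x)<2\beta x. \tag{10}
$$

In the second task, the tool costs $c=x/(5\beta)$. It returns "up" with probability $1$ under hypothesis $2$, and with probability $(1/2-x)/(1-x)\le1/2$ under hypothesis $1$. Otherwise it returns "down". The posterior becomes $2x$ or $0$, with equal probabilities.

Consider calling it at most $J=\lceil\log_2(1/c)\rceil$ times, answering $1$ at the first "down" and answering $2$ if none occurs. The expected cost is at most $2c+xJc$, and the error probability is at most $c$. For small $x$ we have $xJ\le1$, so $R^*\le4c<x/\beta$.

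An immediate answer has risk at least $x$, so the verifier must strictly prefer the call. This means

$$
G(x)-\tfrac12G(2x)=\tfrac12U(2x)+\tfrac12U(0)-U(x)>\frac x{5\beta}.
$$

Hence $G(x)/x$ increases by more than $1/(5\beta)$ each time a small $x$ is halved. It tends to infinity along $x=2^{-k}$, contradicting (10). ∎
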